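# Random Laplacian matrices at a finite number of replicas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the replica partition function $E\det(z-H)^{-n/2}$, $\operatorname{Im}z>0$, without letting $n\to0$. For Gaussian real symmetric matrices whose quadratic forms are non-negatively correlated, it has no zeros for any $n>0$ and any size $N$. For the Wigner-rescaled Laplacian with centered i.i.d. entries having an exponential moment, we prove that the replica-symmetric saddle point gives the large-$N$ limit for every $n\ge0$. The answer is the free convolution of an Askey–Wimp–Kerov law with a semicircle of variance $1+n/2$.

## 1. Introduction

In a replica computation of a spectral density [1], the number $n$ of replicas is set to zero as soon as the saddle point has been found. Cicuta and Orland [2] made this computation for the Laplacian of a Wigner matrix, and for a Wigner matrix plus an independent diagonal. For a Gaussian diagonal their two saddle-point equations differ only by a factor $1+n/2$. The factor disappears at $n=0$, so both ensembles obey the same Pastur law of addition. We ask whether the equation is true before the factor is dropped, and what it then describes.

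The obstacle is that $\det(z-H)^{-n/2}$ is a complex weight with a phase of order $N$, so its average may cancel or vanish. We proceed in three steps:

1. A class of complex Gaussian averages is rewritten in terms of positive averages over a diffusion in complex space (Sect. 2).
2. We deduce that the replica partition function has no zeros, for Gaussian ensembles with non-negatively correlated quadratic forms. For every $N$ and $n>0$, the replicated resolvent is the Stieltjes transform of a probability measure (Sect. 3).
3. We find the limit of this resolvent for the two ensembles above. For the Laplacian we then allow any centered distribution with an exponential moment, including discrete ones (Sect. 4).

The main result is Theorem 2. For every $n>0$ both ensembles obey a law of addition, but the two laws are different. For the Laplacian, the convergence extends to a complex neighbourhood of the half-line $n\ge0$. Hence the limit $N\to\infty$ commutes with $n\to0$ and with all derivatives in $n$.

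The case $n=0$ is known. It was derived in [2, 3] and proved under a finite variance assumption by Bryc, Dembo and Jiang [4]. Later work treats bulk statistics [5], extreme eigenvalues [6] and the supersymmetric formulation [7]. These results describe typical spectra, and do not determine an average with an exponentially large oscillating weight. For invariant ensembles, replicas at non-zero $n$ have been examined through exact formulas and integrability [8, 9]. Barvinok [10] proves that complex Gaussian integrals do not vanish under a smallness condition on Lipschitz constants. Here a sign condition replaces smallness, so that $n$ may be large and $\operatorname{Im}z$ small. I know of no earlier proof of the Laplacian saddle point at any $n>0$.

Several tools are borrowed. The diffusion of Sect. 2 is a complex version of Föllmer's process [11]. Making a complex weight positive by moving into complex space is an idea of Parisi [12], and Sjöstrand and Wang [13] did so rigorously for weights close to a complex Gaussian. The comparison of distributions builds on Lindeberg's method and on the four-moment matching of Tao and Vu [14].

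## 2. Exact representations

**Notation.** For $n\in\mathbb C$ put
$$s=n/2,\qquad \theta=|\operatorname{Im}\sqrt n|,\qquad\text{so that}\quad \theta^2=|s|-\operatorname{Re}s .$$
The letter $\xi$ denotes a standard Gaussian variable or vector. For $\eta>0$, let $\mathbb S_\eta$ be the set of complex symmetric $N\times N$ matrices with $\operatorname{Im}Z\ge\eta$ as quadratic forms. Their eigenvalues lie in the upper half-plane, and $\log\det Z$ is the sum of the principal logarithms of the eigenvalues.

For a real symmetric random matrix $H$ define
$$F(Z)=E\det(Z-H)^{-s},\qquad R=(Z-H)^{-1},\qquad \langle\Phi\rangle=\frac{E[\Phi\,\det(Z-H)^{-s}]}{F(Z)} . \tag{2.1}$$
Our matrices have moments of all orders, so $F$ is holomorphic in $(s,Z)$ and may be differentiated under the expectation. The averaged partition function of $n$ bosonic replicas is $(2\pi i)^{nN/2}F(z)$. Where $F(z)\neq0$, the *replicated resolvent* is
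$$g_{n,N}(z)=\frac1N\langle\operatorname{tr}R\rangle,\qquad \partial_z\log F(z)=-sN\,g_{n,N}(z). \tag{2.2}$$
At $n=0$ it is the usual averaged resolvent.

We shall use the bounds
$$\|Z^{-1}\|\le 2/\eta,\qquad \operatorname{Im}(-sZ^{-1})\ge-\theta^2/\eta\qquad (Z\in\mathbb S_{\eta/2}). \tag{2.3}$$
The first is standard. For the second, take a real unit vector $u$ and put $x=Z^{-1}u$ and $w=u^TZ^{-1}u=x^*Z^*x$. Then $\operatorname{Im}w\le-\frac\eta2|x|^2\le-\frac\eta2|w|^2$, which means $|w+i/\eta|\le1/\eta$. Hence $\operatorname{Im}(-sw)\ge(\operatorname{Re}s-|s|)/\eta$.

**The random Laplacian matrix.** To each edge $e=\{i,j\}$ of the complete graph attach the matrix $A_e=(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^T$ and a real random variable $X_e$. The $X_e$ are independent, and
$$H=-N^{-1/2}\sum_eX_eA_e . \tag{2.4}$$
Thus $H_{ij}=X_{ij}/\sqrt N$ for $i\ne j$, and the rows sum to zero. With $q_e=\operatorname{tr}(RA_e)$ we have
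$$A_e\ge0,\qquad \|A_e\|=2,\qquad\sum_eA_e\le N,\qquad A_eRA_e=q_eA_e . \tag{2.5}$$

**Complex averages as positive averages.** For $U\subset\mathbb R^m$ write $T(U)=\mathbb R^m+iU$.

**Lemma 1.** *Let $U\subset\mathbb R^m$ be open and convex, and let $K\subset U$ be compact and convex with $0\in K$. Let $V$ be holomorphic on $T(U)$, with $|\nabla V|\le L$ and $\operatorname{Im}\nabla V\in K$ everywhere. Then $Ee^{V(\xi)}\ne0$. If $\Phi$ is holomorphic on $T(U)$ with values in a compact convex set $\mathcal C\subset\mathbb C^k$, then*
$$E[\Phi(\xi)e^{V(\xi)}]\big/Ee^{V(\xi)}\in\mathcal C .$$

*Proof.* Choose $\delta>0$ so that the closed $\delta$-neighbourhood $K'$ of $K$ lies in $U$. Let $B_t$ be Brownian motion in $\mathbb R^m$. Choose $\tau$, the reciprocal of an integer, so small that $\epsilon=E(e^{L|B_\tau|}-1)$ satisfies $\epsilon\le\frac12$ and $4L\epsilon\le\delta$.

For $0\le t\le\tau$ and $\zeta\in T(U)$ put $I_t(\zeta)=Ee^{V(\zeta+B_t)}$. Since $|I_te^{-V}-1|\le\epsilon$, the function $I_t$ has a holomorphic logarithm. The weight $w=e^{V(\zeta+B_t)}/I_t(\zeta)$ satisfies $E|w-1|\le4\epsilon$. Set
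$$\Phi_t(\zeta)=E[w\,\Phi(\zeta+B_t)],\qquad b_t(\zeta)=\nabla\log I_t(\zeta)=E[w\,\nabla V(\zeta+B_t)] .$$
Both functions are bounded and holomorphic on $T(U)$. Moreover $b_t$ is within $4L\epsilon$ of $E\nabla V(\zeta+B_t)$, so $\operatorname{Im}b_t\in K'$. Since $I_t$ and $I_t\Phi_t$ solve the heat equation,
$$\partial_t\Phi_t=\tfrac12\Delta\Phi_t+b_t\cdot\nabla\Phi_t . \tag{2.6}$$

Let $U_1=\{y:\ y+\tau K'\subset U\}$. For $\zeta\in T(U_1)$ solve
$$\zeta_t=\zeta+B_t+\int_0^tb_{\tau-t'}(\zeta_{t'})\,dt',\qquad 0\le t\le\tau .$$
The imaginary part of $\zeta_t$ stays in the compact set $\operatorname{Im}\zeta+\tau K'\subset U$. On a neighbourhood of the corresponding tube the drift is Lipschitz, by Cauchy's estimate, so the solution exists up to time $\tau$. By Itô's formula and (2.6), $\Phi_{\tau-t}(\zeta_t)$ is a bounded martingale. Therefore
$$\Phi_\tau(\zeta)=E\,\Phi(\zeta_\tau)\in\mathcal C\qquad(\zeta\in T(U_1)). \tag{2.7}$$

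Apply (2.7) also to $\Phi=\nabla V$. It shows that $V_1=\log I_\tau$ satisfies the original bounds $|\nabla V_1|\le L$ and $\operatorname{Im}\nabla V_1\in K$ on $T(U_1)$. Once $K'$ and $\tau$ were fixed, the step used only these two bounds. We may thus repeat it for $(V_1,\Phi_\tau,U_1)$ with the same $\tau$, and so on.

After $j$ steps the domain is $U_j=\{y:\ y+j\tau K'\subset U\}$, and by the semigroup property the Brownian time is $j\tau$. For $j=1/\tau$ we have $0\in U_j$. Evaluating at $\zeta=0$ proves the lemma. ∎

## 3. Replicas without zeros

Let $H$ be a centered Gaussian real symmetric matrix and let $\sigma^2=\|E[H\operatorname{tr}H]\|$. A non-zero mean can be absorbed into $Z$. Our sign condition is
$$E[(u^THu)(v^THv)]\ge0\qquad\text{for all }u,v\in\mathbb R^N. \tag{3.1}$$

**Theorem 1.**

*(a) Assume (3.1). Let $n\in\mathbb C$, $\eta>\sqrt2\,\sigma\,|\operatorname{Im}\sqrt n|$ and $Z\in\mathbb S_\eta$. Then $F(Z)\ne0$. If a polynomial map $\Phi$ sends $\{Z'^{-1}:Z'\in\mathbb S_{\eta/2}\}$ into a compact convex set, then $\langle\Phi(R)\rangle$ lies in that set.*

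*(b) Assume (3.1) and let $n>0$. Whenever $\operatorname{Im}Z>0$, we have $F(Z)\neq0$ and $\operatorname{Im}\langle R\rangle\le0$. There is a probability measure $\rho_{n,N}$ with $g_{n,N}(z)=\int(z-\lambda)^{-1}\rho_{n,N}(d\lambda)$.*

*(c) If (3.1) fails, then for every sufficiently large $n>0$ there is a $Z$ with $\operatorname{Im}Z>0$ and $F(Z)\ne0$ at which $\operatorname{Im}\langle R\rangle\le0$ fails.*

*Proof.* (a) Write $H=-\sum_k\xi_kH_k$ with fixed real symmetric matrices $H_k$. By (3.1), the map $\Gamma(P)=\sum_kH_k\operatorname{tr}(H_kP)$ preserves positive semidefiniteness of real symmetric matrices. Also $\|\Gamma(1)\|=\sigma^2$. Take
$$U=\Big\{y:\ \sum_ky_kH_k>-\eta/2\Big\},\qquad Z(\zeta)=Z+\sum_k\zeta_kH_k,\qquad V(\zeta)=-s\log\det Z(\zeta).$$
On $T(U)$ we have $Z(\zeta)\in\mathbb S_{\eta/2}$. By (2.3), $|\nabla V|$ is bounded by some $L$, and
$$\sum_kH_k\operatorname{Im}\partial_kV=\Gamma\big(\operatorname{Im}(-sZ(\zeta)^{-1})\big)\ge-\sigma^2\theta^2/\eta>-\eta/2 .$$
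Lemma 1 applies with $K=\{y:\ |y|\le L,\ \sum_k y_kH_k\ge-\sigma^2\theta^2/\eta\}$.

(b) Now $\theta=0$, so (a) holds for every $\eta>0$. Taking $\Phi(R)=R$ gives $\operatorname{Im}\langle R\rangle\le0$. Dominated convergence gives $iy\,g_{n,N}(iy)\to1$ as $y\to\infty$. These properties characterize Stieltjes transforms of probability measures.

(c) Suppose that $\kappa=E[(u^THu)(v^THv)]<0$, which forces $N\ge2$. Choose a real vector $x\ne0$ orthogonal to $v$, and a real symmetric $P$ with $Px=u$. For large $\lambda$ put
$$Q=P-i(vv^T+\lambda^{-3}),\qquad Z=\lambda Q^{-1}.$$
Then $\operatorname{Im}Z\ge\lambda^{-2}\|Q\|^{-2}$. So $\|R\|$ and $|\det Z/\det(Z-H)|=|\det(1+RH)|$ are polynomially bounded in $\lambda$ and $\|H\|$, and the event $\|H\|>\sqrt\lambda$ is negligible to all orders.

Expanding in $QH/\lambda$ outside this event, we find $F(Z)\det Z^{s}\to1$ and
$$\lambda\langle R\rangle=Q+\lambda^{-2}\,Q\,E[HQH+sH\operatorname{tr}(QH)]\,Q+O(\lambda^{-3}).$$
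Hence $\lambda^3\operatorname{Im}x^T\langle R\rangle x\to-E(u^THv)^2-s\kappa$, which is positive for large $s$. ∎

**Special cases.**

**1. One Gaussian variable.** For $N=1$ and $H=\xi$ put
$$h_s(w)=E(w-\xi)^{-s},\qquad G_s=h_{s+1}/h_s .$$
For $s\ge0$, $G_s$ is the Stieltjes transform of a probability measure $\mu_s$. Integration by parts gives $wh_{s+1}=h_s+(s+1)h_{s+2}$. Together with $h_s'=-sh_{s+1}$, this yields
$$G_s=\frac1{w-(1+s)G_{s+1}},\qquad G_s'+wG_s-sG_s^2=1 . \tag{3.2}$$
This case is classical: $\mu_s$ is the Askey–Wimp–Kerov law [15, 16]. It has variance $1+s$ and density
$$\big[\sqrt{2\pi}\;s!\;|D_{-s}(i\lambda)|^2\big]^{-1},$$
where $D_{-s}$ is the parabolic cylinder function. In particular $\mu_0$ is the standard Gaussian law.

For $n=-2k$ we have $h_{-k}(w)=i^k\mathrm{He}_k(-iw)$. The largest zero of the Hermite polynomial $\mathrm{He}_k$ is $(2+o(1))\sqrt k$. Therefore the constant $\sqrt2$ in Theorem 1(a) cannot be lowered.

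**2. The Gaussian ensemble with a random diagonal.** Let $H=D+W$. Here $W$ is a GOE matrix with $EW_{ij}^2=(1+\delta_{ij})/N$, and $D$ is an independent diagonal matrix with i.i.d. standard Gaussian entries. The covariance in (3.1) is $\sum_iu_i^2v_i^2+\frac2N(u\cdot v)^2\ge0$.

**3. The Gaussian Laplacian.** For $X_e=\xi_e$, condition (3.1) follows from $A_e\ge0$, and $\sigma^2=2$. For every $N\ge2$, therefore, $F(z)$ has no zeros in
$$\Omega=\{(n,z):\ \operatorname{Im}z>2|\operatorname{Im}\sqrt n|\}. \tag{3.3}$$

**4. Entries $\pm1$.** For the $2\times2$ Laplacian with a random sign,
$$F(z)=\tfrac12z^{-s}\big[(z-\sqrt2)^{-s}+(z+\sqrt2)^{-s}\big].$$
If $n>2$, this vanishes at $z=i\sqrt2\cot(\pi/n)$. For general distributions, absence of zeros can thus be claimed only at large $N$.

## 4. Large N

We use the following form of Pastur's theorem [17, 18]. Let $\mu$ be a probability measure with Stieltjes transform $G$, and let $t>0$ and $\operatorname{Im}z>0$. The equation $g=G(z-tg)$ has exactly one solution with $\operatorname{Im}g\le0$. This solution is the Stieltjes transform of the free convolution $\mu\boxplus\mathrm{sc}_t$, where $\mathrm{sc}_t$ is the semicircle law of variance $t$. For $\mu=\mu_s$ we call it $\gamma_{s,t}(z)$.

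**The law of addition with an independent diagonal.** We begin with the simpler ensemble.

**Proposition.** *For the Gaussian ensemble $H=D+W$, with $n>0$ and $\operatorname{Im}z>0$ fixed, $g_{n,N}(z)=\gamma_{s,1}(z)+O(N^{-1/2})$.*

*Proof.* Take $Z=z+x\,\mathbf e_1\mathbf e_1^T$ with $x\in i[0,\infty)$. Put
$$r(x)=\langle R_{11}\rangle,\qquad \bar g(x)=\tfrac1N\langle\operatorname{tr}R\rangle,\qquad g=g_{n,N}(z).$$
Permutation symmetry gives $r(0)=\bar g(0)=g$. By Theorem 1(a), any bound on a polynomial that holds for $\|R\|\le2/\operatorname{Im}z$ also holds for its complex average. All constants below are uniform in $x$ and $N$.

Let $\tilde E$ denote the average over an independent copy $\tilde H$ of $H$. Gaussian integration by parts in $(Z-H)R=1$ gives
$$Z\langle R\rangle=1+\big\langle\tilde E[\tilde HR\tilde H+s\tilde H\operatorname{tr}(R\tilde H)]\,R\big\rangle . \tag{4.1}$$
Its $(1,1)$ entry reads
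$$(z+x)r=1+(1+s)\langle R_{11}^2\rangle+t\,\big\langle R_{11}\tfrac1N\operatorname{tr}R\big\rangle+O(N^{-1/2}), \tag{4.2}$$
with $t=1$. The remainder is $(1+2s)\langle(R^2)_{11}\rangle/N$. For later use we keep $t>0$ arbitrary.

Differentiating (2.1), we get
$$r'=sr^2-(1+s)\langle R_{11}^2\rangle,$$
$$N\bar g'=\partial_zr=-\langle(R^2)_{11}\rangle-s\langle R_{11}\operatorname{tr}R\rangle+sNr\bar g .$$
Cauchy's estimate gives $\partial_zr=O(1)$. Consequently
$$\bar g(x)=g+O(|x|/N),\qquad \big\langle R_{11}\tfrac1N\operatorname{tr}R\big\rangle=r\bar g+O(1/N).$$
Put $\omega=z-tg$, so that $\operatorname{Im}\omega\ge\operatorname{Im}z$. Equation (4.2) becomes
$$r'+(\omega+x)r-sr^2=1+\varepsilon(x),\qquad|\varepsilon(x)|\le C(1+|x|)N^{-1/2}. \tag{4.3}$$

Compare this with (3.2). The bounded function $d(x)=r(x)-G_s(\omega+x)$ solves $d'+(x+k)d=\varepsilon$, where $k=\omega-s(r+G_s(\omega+x))$ is bounded. Along the imaginary axis the integrating factor has modulus at most $e^{-|x|^2/2+C|x|}$. Therefore
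$$d(0)=-\int_0^{i\infty}\varepsilon(x)\exp\Big(\frac{x^2}2+\int_0^xk\Big)\,dx=O(N^{-1/2}).$$
The number $g-d(0)=G_s(\omega)$ solves Pastur's equation exactly at the point $z-t\,d(0)$. For large $N$, uniqueness gives $g-d(0)=\gamma_{s,t}(z-t\,d(0))$. Hence $g=\gamma_{s,t}(z)+O(N^{-1/2})$. ∎

**The Wigner-rescaled Laplacian.** For $n\ge0$ let $g_n=\gamma_{s,1+s}$. It is the Stieltjes transform of
$$\rho_n=\mu_{n/2}\boxplus\mathrm{sc}_{1+n/2},\qquad\text{and}\qquad g_n=G_s\big(z-(1+s)g_n\big). \tag{4.4}$$

**Theorem 2.** *Let $H$ be the Laplacian (2.4), where the $X_e$ are independent copies of a variable $X$ with $EX=0$, $EX^2=1$ and $Ee^{\alpha|X|}<\infty$ for some $\alpha>0$.*

*Every compact subset of $\{n\ge0\}\times\{\operatorname{Im}z>0\}$ has a neighbourhood in $\mathbb C^2$ on which, for all large $N$,*
$$E\det(z-H)^{-n/2}=e^{Nf_N(n,z)}\neq0$$
*with $f_N$ holomorphic. On this neighbourhood $f_N$ and $g_{n,N}$ converge uniformly. For $n\ge0$ the limits are*
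$$g_{n,N}\to g_n,\qquad f_N\to f=\log h_s\big(z-(1+s)g_n\big)-\tfrac12s(1+s)g_n^2, \tag{4.5}$$
*where the branch is fixed by $\log h_s(iy)+s\log(iy)\to0$ as $y\to\infty$. For fixed $n>0$ and $z$, we have $g_{n,N}(z)=g_n(z)+O(N^{-1/2})$.*

To recognize the saddle point of [2], note that the one-site integral in their Sect. 4 is, at unit variance, $I(\beta)=(2\pi i)^{n/2}h_s(z-\beta)$. Their equation
$$\frac\beta2=-\frac1n\Big(1+\frac n2\Big)\partial_z\log I(\beta)$$
is then (4.4) with $\beta=(1+s)g_n$. The proof of Theorem 2 has four parts.

**Gaussian entries.** By the last identity in (2.5), the two terms inside $\tilde E$ in (4.1) are proportional. This is the origin of the factor $1+n/2$. For all $(n,z)\in\Omega$ we obtain exactly
$$(z+x)r=1+\frac{1+s}N\sum_{j=1}^N\big\langle(R_{11}+R_{jj}-2R_{1j})(R_{11}-R_{1j})\big\rangle . \tag{4.6}$$
Since $\sum_j|R_{1j}|\le\sqrt N\|R\|$, Theorem 1(a) shows that the terms containing $R_{1j}$ contribute $O(N^{-1/2})$. So (4.2) holds with $t=1+s$. For $n>0$, the proof of the Proposition gives $g_{n,N}=g_n+O(N^{-1/2})$.

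On $\Omega$ we have $|g_{n,N}|\le2/\operatorname{Im}z$. For fixed $z$, the section of $\Omega$ is convex and contains $[0,\infty)$. By the theorems of Vitali and Montel, $g_{n,N}$ converges locally uniformly on $\Omega$. By continuity, the limit satisfies (4.4) at $n=0$ as well.

At $x=0$, equation (4.6) also gives $|zg_{n,N}-1|\le16|1+s|/(\operatorname{Im}z)^2$. Moreover $z^{sN}F(z)\to1$ as $z\to\infty$ vertically. By (2.2), $F=e^{Nf_N}$ with
$$f_N=-s\log z+s\int_z^{z+i\infty}\big(g_{n,N}(w)-1/w\big)\,dw .$$
Dominated convergence shows that $f_N$ converges locally uniformly on $\Omega$. For $n\ge0$, the limit and the function $f$ in (4.5) both have $z$-derivative $-sg_n$. Both equal $-s\log z+o(1)$ at $i\infty$, so they coincide. This proves Theorem 2 for Gaussian entries.

**Monotone functions of Gaussian entries.** Fix $S>0$ and $\eta>0$, and put $c=4S/\eta$. For $\Lambda\ge1$, let $\mathcal A_\Lambda$ be the set of functions $\varphi$ that are

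- holomorphic in the strip $|\operatorname{Im}\zeta|<1$, with $|\varphi'|,|\varphi''|\le\Lambda$ there;
- real and non-decreasing on $\mathbb R$.

Call the Laplacian (2.4) *smooth* if $X_e=\varphi_e(\xi_e)$ with every $\varphi_e\in\mathcal A_\Lambda$. The functions may vary from edge to edge, and both $0$ and the identity are allowed. Put
$$\delta=\frac{\eta^2}{32\Lambda^2},\qquad\Sigma=\{s:\ |s|<S,\ |s|-\operatorname{Re}s<\delta\}.$$
The set $\Sigma$ is open and contains $[0,S)$.

**Lemma 2.** *Let $N\ge N_0(S,\eta,\Lambda)$. For every smooth Laplacian, every $s\in\Sigma$, every $Z\in\mathbb S_\eta$ and every edge $e$, we have $F(Z)\ne0$ and $|s\langle q_e\rangle|\le c$.*

*Proof.* Put $a=\eta/(4\Lambda)$ and $b=c\Lambda+a$. Take
$$U=\{y:\ -a<\sqrt Ny_e<b\ \text{ for all }e\},\qquad K=\{y:\ -a/2\le\sqrt Ny_e\le c\Lambda\ \text{ for all }e\}.$$
On $T(U)$, for large $N$, Taylor's formula gives
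$$\operatorname{Im}\varphi_e(\zeta_e)\ge-\frac{\Lambda a}{\sqrt N}-\frac{\Lambda b^2}{2N}\ge-\frac\eta{2\sqrt N}.$$
By (2.5), the matrix $Z(\zeta)=Z+N^{-1/2}\sum_e\varphi_e(\zeta_e)A_e$ lies in $\mathbb S_{\eta/2}$. By (2.3), the numbers $q_e=\operatorname{tr}(Z(\zeta)^{-1}A_e)$ satisfy $|sq_e|\le c$ and $\operatorname{Im}(-sq_e)\ge-2\delta/\eta$.

For $V=-s\log\det Z(\zeta)$ we have $\sqrt N\,\partial_eV=-sq_e\,\varphi_e'(\zeta_e)$, of modulus at most $c\Lambda$. The number $\varphi_e'(\zeta_e)$ is within $\Lambda b/\sqrt N$ of the interval $[0,\Lambda]$. So, for large $N$,
$$\sqrt N\operatorname{Im}\partial_eV\ge-2\Lambda\delta/\eta-c\Lambda b/\sqrt N\ge-a/2 .$$
Apply Lemma 1 with $\Phi=sq_e$. ∎

We now add one edge variable to a smooth Laplacian. For $Z\in\mathbb S_{2\eta}$ put $p(w)=F(Z+wA_e)/F(Z)$. By Lemma 2, $\log p$ is holomorphic in $|\operatorname{Im}w|<\eta/2$, with derivative bounded by $c$. On the real axis, Cauchy's estimates then bound $p''$, $p'''$ and the second derivative of $|p|$ by $Ce^{c|w|}$. From here on, **the constants $C,C_1,C_2$ depend only on $S$ and $\eta$, and not on $\Lambda$.**

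Let $Y$ be any fixed centered variable with unit variance and an exponential moment. For large $N$ we have $E[Y^2e^{c|Y|/\sqrt N}]\le2$, and Taylor's formula gives
$$|Ep(Y/\sqrt N)-1|\le C/N,\qquad E|p(Y/\sqrt N)|\le1+C/N, \tag{4.7}$$
$$Ep(Y/\sqrt N)=1+p''(0)/(2N)+O(N^{-3/2}). \tag{4.8}$$

Write $F^Y$ for the partition function whose entries are i.i.d. copies of $Y$. Suppose that $Y=\varphi(\xi)$ with $\varphi\in\mathcal A_\Lambda$. Replace the Gaussian entries by copies of $Y$, one edge at a time. Every intermediate Laplacian is smooth, and so is the one with the current edge set to zero. By (4.8), each replacement multiplies $F$ by $1+O(N^{-3/2})$. Summing principal logarithms, we get
$$F^Y=F^\xi e^{\Psi_N},\qquad\Psi_N=O(\sqrt N)\quad\text{on }\ \mathcal D=\Sigma\times\{\operatorname{Im}z>3\eta\}. \tag{4.9}$$
The function $\Psi_N$ is holomorphic and vanishes at $s=0$.

**Matching moments.** A general distribution is approximated as follows.

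**Lemma 3.** *For every $\epsilon>0$ there are $\Lambda$ and $\varphi\in\mathcal A_\Lambda$ such that $Y=\varphi(\xi)$ has the same first three moments as $X$, and $|EY^4-EX^4|<\epsilon$.*

*Proof.* Write $X=Q(\xi)$ in law, with $Q$ non-decreasing. Let $m_3$ and $m_4$ denote the third and fourth moments after centering and normalizing. Choose an open ball around $Q$ in Gaussian $L^4$ on which the variance is positive and $|m_4-EX^4|<\epsilon$. On this ball $m_3$ is continuous.

Let $Q_+=Q+T\,1_{(a,\infty)}$, where $T>0$ and $a$ is so large that $Q\ge0$ on $(a,\infty)$. The numbers $d_k=E[Q_+^k-Q^k]$ satisfy $d_3\ge Td_2\ge T^2d_1>0$. As $a\to\infty$, we have $Q_+\to Q$ in $L^4$ and
$$m_3(Q_+)-EX^3=d_3-3d_1-\tfrac32d_2\,EX^3+O(d_3^2).$$
Taking first $T$ and then $a$ large, we find a non-decreasing function in the ball with $m_3>EX^3$. By reflection there is also one with $m_3<EX^3$.

Truncate these two functions and convolve them with a narrow Gaussian density. The results belong to some $\mathcal A_\Lambda$, remain in the ball, and keep the strict inequalities. A convex combination of them has $m_3=EX^3$. Center and normalize it, enlarging $\Lambda$ if necessary. ∎

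**Arbitrary distribution.** We cannot simply replace $Y$ by $X$ edge by edge, because Lemma 2 does not cover the intermediate ensembles. We use an expansion over matchings instead.

Let $P_X$ and $P_Y$ be the laws of $X/\sqrt N$ and $Y/\sqrt N$, with $Y$ as in Lemma 3. Put $\nu=P_X-P_Y$. Suppose that $p$ is holomorphic in $|\operatorname{Im}w|<\eta/2$, with $|p(w)|\le e^{c|w|}$. Taylor's formula to fourth order and Cauchy's estimates give, for large $N$,
$$\Big|\int p\,d\nu\Big|\le C\epsilon N^{-2}+O(N^{-5/2})\le C_2\,\epsilon N^{-2}. \tag{4.10}$$

Go through the edges in a fixed order, following two rules.

- If the current edge meets no previously selected edge, write its law as $P_Y+\nu$, and call the edge selected in the second term.
- Otherwise leave its law as $P_X$.

The selected edges form a matching $M$, and each matching occurs exactly once. Let $\partial M$ be the set of edges left with law $P_X$. If $|M|=k$, then $|M\cup\partial M|\le2Nk$.

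Let $F_M$ be the partition function of the smooth Laplacian with entries $0$ on $M\cup\partial M$ and copies of $Y$ elsewhere. The expansion reads
$$F^X(z)=\sum_M\int J_M(w)\prod_{e\in M}\nu(dw_e), \tag{4.11}$$
$$J_M(w)=\int F_M\Big(z+\sum_{e\in M}w_eA_e+\sum_{e\in\partial M}x_eA_e\Big)\prod_{e\in\partial M}P_X(dx_e).$$
The empty matching contributes $F^Y(z)$.

Let $(s,z)\in\mathcal D$ and $|\operatorname{Im}w_e|<\eta/2$. Since the edges of $M$ are disjoint, the argument of $F_M$ lies in $\mathbb S_{2\eta}$, and $J_M$ is holomorphic in $w$. Integrate the $x_e$ one at a time using the second bound in (4.7), and then remove the $w_e$ using Lemma 2. This gives
$$|J_M(w)|\le(1+C/N)^{2Nk}\,|F_M(z)|\prod_{e\in M}e^{c|w_e|}.$$
Next restore the entries $Y$ on $M\cup\partial M$, one at a time. The first bound in (4.7) gives
$$|F^Y(z)|\ge(1-C/N)^{2Nk}|F_M(z)| .$$
Hence $|J_M(w)|\le C_1^k\,|F^Y(z)|\prod_{e\in M} e^{c|w_e|}$.

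Apply (4.10) in each variable $w_e$ in turn. There are at most $(N^2/2)^k/k!$ matchings with $k$ edges, so
$$\Big|\frac{F^X}{F^Y}-1\Big|\le\sum_{k\ge1}\frac{(N^2/2)^k}{k!}\Big(\frac{C_1C_2\epsilon}{N^2}\Big)^k=e^{C_1C_2\epsilon/2}-1\qquad\text{on }\mathcal D. \tag{4.12}$$

Given $S$ and $\eta$, choose $\epsilon$ so that the right side is at most $\frac12$. This is possible because $C_1$ and $C_2$ do not depend on $\Lambda$. Lemma 3 then fixes $Y$, $\Lambda$ and $\mathcal D$. Finally take $N$ large.

By (4.9) and (4.12), $F^X=F^\xi e^{\tilde\Psi_N}$ on $\mathcal D$, where $\tilde\Psi_N$ is holomorphic, is $O(\sqrt N)$, and vanishes at $s=0$. Cauchy's estimate, with the Schwarz lemma near $s=0$, gives
$$f_N^X-f_N^\xi=\frac{\tilde\Psi_N}{N}=O(N^{-1/2}),\qquad g^X_{n,N}-g^\xi_{n,N}=-\frac{\partial_z\tilde\Psi_N}{sN}=O(N^{-1/2}),$$
locally uniformly on $\mathcal D$. Every $(s,z)\in\mathcal D$ has $(2s,z)\in\Omega$, where the Gaussian case is settled. Since $S$ and $\eta$ were arbitrary, Theorem 2 follows. ∎

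**The replica limit.** The function $Nf_N$ constructed above vanishes at $s=0$. It generates, in the variable $-s$, the cumulants $\kappa_j$ of the complex random variable $\log\det(z-H)$, taken without complex conjugation. Under the assumptions of Theorem 2, it follows that for fixed $z$ and large $N$
$$|\kappa_j|\le j!\,C(z)^jN\quad\text{for all }j\ge1,\qquad \kappa_j/N\to(-\partial_s)^jf\big|_{s=0}.$$

To compute the second cumulant, write
$$f=\log h_s(z-\beta)-\frac{s\beta^2}{2(1+s)},\qquad\beta=(1+s)g_n .$$
At fixed $\beta$, the coefficient of $s$ is $-E\log(z-\beta-\xi)-\beta^2/2$. It is stationary at $\beta=g_0$, so the dependence of $\beta$ on $s$ does not contribute at order $s^2$. Therefore
$$\frac1N\,\kappa_2\big(\log\det(z-H)\big)\to\kappa_2\big(\log(z-g_0-\xi)\big)+g_0^2 . \tag{4.13}$$
The last term comes from the factor $1+n/2$.

## 5. Conclusion

The saddle-point equation of [2] gives the exact large-$N$ limit for every $n\ge0$ and every $z$ in the upper half-plane, when the entries are centered, i.i.d. and have an exponential moment. Its solution is the resolvent of $\mu_{n/2}\boxplus\mathrm{sc}_{1+n/2}$, a law of variance $2+n$.

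The Gaussian ensemble with an independent diagonal gives $\mu_{n/2}\boxplus\mathrm{sc}_1$ instead, a law of variance $2+n/2$. Treating the diagonal of the Laplacian as independent is therefore correct at $n=0$ and incorrect at every $n>0$.

We have not treated real $z$, sparse ensembles, or entries with only a finite variance. Equation (4.4) also defines a probability measure for $-2<n<0$. In that range we have proved convergence for Gaussian entries only when $\operatorname{Im}z>2\sqrt{|n|}$, and the rest of the half-plane is left open.

## References

1. S. F. Edwards, R. C. Jones, J. Phys. A 9 (1976) 1595.
2. G. M. Cicuta, H. Orland, *Real symmetric random matrices and replicas*, arXiv:cond-mat/0607517.
3. J. Stäring, B. Mehlig, Y. V. Fyodorov, J. M. Luck, Phys. Rev. E 67 (2003) 047101.
4. W. Bryc, A. Dembo, T. Jiang, Ann. Probab. 34 (2006) 1.
5. J. Huang, B. Landon, Ann. Inst. H. Poincaré Probab. Statist. 56 (2020) 120.
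6. A. Campbell, K. Luh, S. O'Rourke, *Universality for the extreme eigenvalues of Laplacian random matrices*, arXiv:2610.09076.
7. P. Akara-pipattana, O. Evnin, *Random matrices with row constraints and eigenvalue distributions of graph Laplacians*, arXiv:2212.06499.
8. M. R. Zirnbauer, *Another critique of the replica trick*, arXiv:cond-mat/9903338.
9. E. Kanzieper, *Replica approach in random matrix theory*, arXiv:0909.3198.
10. A. Barvinok, *Computing Gaussian and exponential integrals in $\mathbb R^n$*, arXiv:2606.23556.
11. H. Föllmer, *An entropy approach to the time reversal of diffusion processes*, Lect. Notes Control Inf. Sci. 69 (1985) 156.
12. G. Parisi, *On complex probabilities*, Phys. Lett. B 131 (1983) 393.
13. J. Sjöstrand, W.-M. Wang, Ann. Sci. École Norm. Sup. 32 (1999) 347.
14. T. Tao, V. Vu, Acta Math. 206 (2011) 127.
15. R. Askey, J. Wimp, Proc. Roy. Soc. Edinburgh A 96 (1984) 15.
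16. S. Kerov, *Interlacing measures*, Amer. Math. Soc. Transl. Ser. 2, 181 (1998) 35.
17. L. A. Pastur, Theor. Math. Phys. 10 (1972) 67.
18. P. Biane, Indiana Univ. Math. J. 46 (1997) 705.
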